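# Worst-Case Limits of Screening-Based Cuts for Sparsity Constrained Convex Quadratic Programming: Rounds, Supports and Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening cut forbids one 0/1 pattern on a few indicator variables in Sparsity-constrained Convex Quadratic Programming (SCQP). Tan and Wang (2026) generate such cuts from the perspective relaxation and ask for a characterization of their closure. We study the closure obtained by adding every certifiable cut on at most $\ell$ variables and repeating.

For $d$ features and sparsity $k$, with $\ell\ge2$, $k\ge3\ell+1$ and $d\ge14k$, the worst-case number of rounds lies between $(d/(8\ell))^\ell$ and $(2ed/\ell)^\ell$. On our instances the closure is the optimal support alone. Yet the first $(d/(8\ell))^\ell$ rounds fix no variable and leave the root bound unchanged. This holds even with the optimal value known, with exact re-optimization of every pattern, and with the semidefinite optimal perspective relaxation. The same lower bound applies to the number of supports used by the multi-support rule of Tan and Wang.

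Deciding whether the closure of the perspective relaxation is a single point is EXPTIME-complete when $\ell$ is part of the input. For fixed $\ell\ge3$ and $\delta>0$, no deterministic multitape Turing machine decides it in time $O(d^{\ell-\delta})$. This last bound needs no complexity assumption.

## 1 Introduction & Preliminary

Presolving by screening compares a relaxation bound with an incumbent value and discards the assignments that cannot be optimal. Each discarded assignment tightens the relaxation, which may allow further screening. This paper determines how long that process can last for SCQP:

$$v^*:=\min_{\boldsymbol\beta\in\mathbb R^d}\ \mathcal L(\boldsymbol\beta)+\gamma\|\boldsymbol\beta\|_2^2\quad\text{s.t.}\quad\|\boldsymbol\beta\|_0\le k. \tag{1}$$

Here $\gamma>0$, and $\mathcal L$ is a convex quadratic with Hessian $\mathbf Q$.

We view relaxations as functions on $P_0:=\{\mathbf z\in[0,1]^d\mid\mathbf 1^\top\mathbf z\le k\}$. The *perspective relaxation* is

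$$F_{\tt per}(\mathbf z):=\min_{\boldsymbol\beta}\ \mathcal L(\boldsymbol\beta)+\gamma\sum_i\beta_i^2/z_i,$$

where $z_i=0$ forces $\beta_i=0$. The *optimal perspective relaxation* (Dong et al., 2015; Dong, 2016) is

$$F_{\tt sdp}(\mathbf z):=\inf_{\boldsymbol\beta,\ \mathbf C\succeq0}\Big\{\mathcal L(\boldsymbol\beta)+\gamma\|\boldsymbol\beta\|_2^2+\langle\tfrac12\mathbf Q+\gamma\mathbf I,\mathbf C\rangle\ \Big|\ \beta_i^2\le z_i(\beta_i^2+C_{ii})\ \ \forall i\Big\}.$$

We have $F_{\tt per}\le F_{\tt sdp}$, and both are exact at binary points. We call any function $G$ with $F_{\tt per}\le G\le F_{\tt sdp}$ an *admissible relaxation*. This class includes the relaxations obtained by moving a nonnegative diagonal part of $\mathbf Q$ into the perspective term while keeping the remainder convex.

A *pattern* is a pair $(S,N)$ of disjoint index sets. Its *length* is $|S|+|N|$, and its *screening cut* is

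$$\sum_{i\in S}z_i+\sum_{i\in N}(1-z_i)\le|S|+|N|-1.$$

The cut of $(S,\emptyset)$ is the *exclusive cut* of $S$. For $P\subseteq P_0$, let $P(S,N):=\{\mathbf z\in P\mid\mathbf z_S=\mathbf 1,\ \mathbf z_N=\mathbf 0\}$.

The function $F_{\tt per}$ is convex and differentiable. Let $\Lambda_{\bar{\mathbf z}}$ be its tangent at a relaxed *support* $\bar{\mathbf z}\in P_0$. In this notation, the Screening-based Cut Generation (SCG) rule reads as follows.

**Proposition 1** (Restatement from Tan and Wang (2026); multi-support SCG rule). *Let $v_{\tt ub}\ge v^*$. If supports $\bar{\mathbf z}^{(1)},\dots,\bar{\mathbf z}^{(T)}$ satisfy*

$$\max_{j\le T}\ \min_{\mathbf z\in P_0(S,N)}\Lambda_{\bar{\mathbf z}^{(j)}}(\mathbf z)>v_{\tt ub}, \tag{2}$$

*then every optimal solution of (1) satisfies the cut of $(S,N)$.*

Tan and Wang apply this rule once, with at most three supports and with cuts of length at most two. One could strengthen it with a better incumbent, more supports, exact re-optimization, a tighter relaxation, or repetition. The next definition allows all of these together.

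**Definition 1** (Screening closure). *Fix $\ell$ and an admissible $G$. A pattern is* certified over $P$ *if $\inf_{P(S,N)}G>v^*$, with $\inf\emptyset=+\infty$. Obtain $P_{t+1}$ from $P_t$ by adding the cuts of all patterns of length at most $\ell$ that are certified over $P_t$. The* rank *is the first $t$ with $P_{t+1}=P_t$, and this polytope is the* length-$\ell$ closure.

*A polytope $P\subseteq P_0$ is* idle *if no coordinate is constant on $P$ and $\inf_PG=\inf_{P_0}G$.*

We briefly review related work. Atamtürk and Gómez (2020) screen single variables using $F_{\tt per}$. Hou et al. (2026) derive screening cuts from a semidefinite relaxation, which they show is equivalent to the optimal perspective relaxation for sparse ridge regression. We know of no earlier rank bound for these cuts. For polytopes in the cube, the classical closures have small rank: at most $d$ for lift-and-project (Balas et al., 1993), and $O(d^2\log d)$ for Chvátal–Gomory cuts (Eisenbrand and Schulz, 2003).

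The closest lower bounds come from logic. Kolaitis and Panttaja (2003) proved that local consistency is EXPTIME-complete, and Berkholz (2014) determined its propagation depth. For width-$w$ resolution, Berkholz (2012) proved an unconditional time lower bound with exponent $(w-3)/12$ in the input size, building on Adachi et al. (1984). He also showed that one extra unit of width can make long refutations short. OpenAI (2026) proves an unconditional bound with exponent linear in the dimension for Weisfeiler–Leman equivalence.

From this line of work we borrow the use of the time hierarchy theorem and the idea of storing a configuration as one chosen variable per block. Its theorems do not apply directly. A convex solve combines all previous cuts at once, and (1) has only a cardinality constraint.

This leads to our research question:

*How much work can it take to extract everything that screening cuts of a given length are able to prove?*

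### 1.1 Main Contributions & Paper Organization

1. *Section 2 embeds a threshold process in SCQP.* One round of screening performs one step of a bootstrap percolation on $\ell$-tuples. The relaxation stays idle until a designated tuple is reached, and it then shrinks to the optimum (Theorem 1).

2. *Section 3 determines the worst-case numbers of rounds and supports.* For $\ell\ge2$, $k\ge3\ell+1$ and $d\ge14k$, both are $(\Theta(d/\ell))^\ell$ (Theorems 2 and 3). The bound on rounds holds for every admissible relaxation, and the bound on supports concerns $F_{\tt per}$. In particular, cuts of length two can need $\Theta(d^2)$ rounds at $k=7$.

3. *Section 4 gives an unconditional time lower bound.* For fixed $\ell\ge3$, no deterministic multitape Turing machine predicts the outcome of the process in time $O(d^{\ell-\delta})$. The inputs have $O(d^2\log d)$ bits. With $\ell$ in the input, the problem is EXPTIME-hard (Theorem 4), although the decision version of (1) is in NP.

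### 1.2 Notation

Vectors and matrices are bold. We write $\mathbf e_X$ for the indicator vector of $X$, and $\|\cdot\|$ for the Euclidean or spectral norm. Coordinates of $\mathbf z$ are called *features*. Throughout, $\ell\ge2$ and $k\ge3\ell+1$.

## 2 Threshold Systems Inside SCQP

### 2.1 Threshold Systems

**Definition 2** (Threshold system). *Let $V$ be a set of $m$ symbols, partitioned into nonempty alphabets $V_1,\dots,V_\ell$. Some pairs within an alphabet are* moves, *and some pairs from different alphabets are* conflicts.

*A* state *is a conflict-free set $X$ containing one symbol from each alphabet. A symbol $b$ is a* door *of $X$ if, for some $a\in X$, the pair $\{a,b\}$ is a move and $X-a+b$ is a state. That state is a* neighbor *of $X$, and $\deg(X)$ counts the neighbors.*

*Each $a\in V_1$ has a threshold $\vartheta(a)\in\{0,1,2\}$. A state has the threshold $\vartheta(X)$ of its symbol in $V_1$. One state $X^\star$ is the* target. *We require:*

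*(1) if $X$ is a state, $a\in X$ and $\{a,b\}$ is a move, then $b$ conflicts with at most one symbol of $X$;*

*(2) $\deg(X^\star)\ge\vartheta(X^\star)$.*

For a set $D$ of states, let $D^+$ consist of $D$ and every state $X$ with at least $\vartheta(X)$ neighbors in $D$. Put $D_0:=\emptyset$ and $D_{t+1}:=D_t^+$. The *hitting time* $t^\star\in\mathbb N\cup\{\infty\}$ is the first $t$ with $X^\star\in D_t$.

A state outside $D$ stays outside $D^+$ exactly when at least

$$r(X):=\deg(X)-\vartheta(X)+1$$

of its neighbors lie outside $D$. Condition (2) says that $r(X^\star)\ge1$.

Condition (1) makes $r$ a quadratic function of $\mathbf e_X$. Let $n_a$ count the moves containing $a$, and let $n_{aa'}$ count the moves $\{a,b\}$ for which $b$ conflicts with $a'$. Define a symmetric matrix $\mathbf R$ by

$$R_{aa}:=\begin{cases}n_a+1-\vartheta(a)&a\in V_1,\\ n_a&a\notin V_1,\end{cases}\qquad R_{aa'}:=-\tfrac12(n_{aa'}+n_{a'a})\quad(a\ne a').$$

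Each blocked move is subtracted exactly once, so $r(X)=\mathbf e_X^\top\mathbf R\mathbf e_X$ for every state $X$.

Let $\mathbf A$ be the symmetric matrix with entries $+1$ on conflicts, $-1$ on moves, and $0$ elsewhere. Set

$$\rho:=\frac1{100m^3},\qquad g(\mathbf x):=\mathbf x^\top(\mathbf I+\rho\mathbf A+\rho^2\mathbf R)\mathbf x.$$

A state costs $\ell+\rho^2r(X)$ under $g$. Opening one of its doors to the value $\rho$ saves about $\rho^2$. Hence the state can reach a cost of about $\ell$ precisely when $r(X)$ doors are available.

Call an $\ell$-subset of $V$ a *bridge* if it contains a move and no conflict.

**Claim 1.** *The function $g$ has the following properties.*

*(1) $|g(\mathbf x)-\|\mathbf x\|^2|\le2\rho m\|\mathbf x\|^2$. In particular, $g$ is convex, and $\|\mathbf x\|^2\ge\ell+1$ implies $g(\mathbf x)\ge\ell+\frac12$.*

*(2) $g(\mathbf e_X)\le\ell$ if $|X|<\ell$ or $X$ is a bridge.*

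*(3) If $J$ is a set of doors of a state $X$, then $g(\mathbf e_X+\rho\mathbf e_J)\le\ell+\rho^2(r(X)-|J|+\frac18)$.*

*(4) If $\mathbf u\ge\mathbf 0$ is nonzero on at most $j$ doors of a state $X$, then $g(\mathbf e_X+\mathbf u)\ge\ell+\rho^2(r(X)-j-\frac18)$.*

The proof is in Appendix A.1.

### 2.2 The Instance

Fix a threshold system and any $d\ge2m+3\ell+k+1$. The instance has:

- two *ordinary* features for every symbol;
- one additional *marked* feature for every symbol of $X^\star$;
- $2\ell$ *switch* features;
- at least $k+1$ *filler* features, which bring the total to $d$.

Ordinary and marked features are *symbol features*. A *lift* of $X\subseteq V$ is a set containing one feature of each symbol in $X$, and nothing else.

Let $x_a(\mathbf z)$ be the sum of $\mathbf z$ over the features of the symbol $a$. Let $\theta(\mathbf z)$ and $\sigma(\mathbf z)$ be its sums over the marked features and the switch features. Let $\mathbf z^*$ be the indicator of a set $U^*$ of $\ell-1$ switch features together with $k-\ell+1$ fillers. Define

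$$B:=\ell+\frac{\rho^2}2,\qquad\tau:=\frac{\rho^2}{16k},\qquad\varepsilon:=\frac{\tau}{9k(\ell+1)^8},$$

$$h(\mathbf z):=1+\theta(\mathbf z)-(\ell+1)\big(\sigma(\mathbf z)-\ell+1\big),$$

$$f(\mathbf z):=g(\mathbf x(\mathbf z))+B\,h(\mathbf z)^2+\tau\|\mathbf z-\mathbf z^*\|^2.$$

The SCQP instance is

$$\gamma:=1,\qquad\mathcal L(\boldsymbol\beta):=\varepsilon f(\boldsymbol\beta)-2\cdot\mathbf 1^\top\boldsymbol\beta+k. \tag{3}$$

The term $Bh^2$ is a divisibility obstruction in the spirit of Jeroslow (1974). It creates the integrality gap, and short cuts can remove it only after excluding the target. The duplicated ordinary features are there to defeat the semidefinite relaxation.

A *class* is the pair of ordinary features of one symbol, the set of all switch features, or the set of all fillers. A point $\mathbf z\in P_0$ is *balanced* if:

- $\mathbf 1^\top\mathbf z=k$ and $h(\mathbf z)=0$;
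- its marked coordinates are binary;
- within each class, its fractional coordinates are equal, and their number is not one.

**Claim 2.** *Instance (3) has $\mathbf 0\prec\mathbf Q\preceq\mathbf I$, and the following hold.*

*(1) $F_{\tt per}(\mathbf z)\ge\varepsilon(f(\mathbf z)-\tau/2)$ on $P_0$. If $\mathbf 1^\top\mathbf z=k$, then $F_{\tt per}(\mathbf z)\le\varepsilon f(\mathbf z)$.*

*(2) If $\mathbf z$ is balanced, then $F_{\tt sdp}(\mathbf z)\le\varepsilon\big(g(\mathbf x(\mathbf z))+\rho^2/8\big)$.*

*(3) The unique optimal binary vector is $\mathbf z^*$, and $\varepsilon(B-\tau/2)\le v^*\le\varepsilon B$.*

The proof is in Appendix A.2. Since $\mathbf Q\succ\mathbf 0$, instance (3) is a sparse ridge regression problem up to an additive constant. Claim 2 gives two tests that hold for every admissible relaxation.

**(C)** If $f\ge B+\tau$ on $P(S,N)$, then $(S,N)$ is certified over $P$.

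**(W)** If $P(S,N)$ contains a balanced point with $g(\mathbf x(\mathbf z))\le\ell+\rho^2/8$, then $(S,N)$ is not certified over $P$.

To apply (W), it is enough to choose the symbol coordinates.

**Claim 3.** *Let $(S,N)$ have length at most $\ell$. Let $\mathbf y$ assign values in $[0,1]$ to the symbol features, consistently with $(S,N)$ and with total at most $\ell+1$. Suppose its marked values are binary and each ordinary pair is binary or equal. If $S$ contains fewer than $\ell$ switch features, or if all marked values are one, then $\mathbf y$ extends to a balanced point of $P_0(S,N)$.*

The proof is in Appendix A.3.

### 2.3 Screening Simulates the System

Given a set $D$ of states, call a set of features *$D$-forbidden* if it is either

- a pair of features of the same symbol, or
- a lift of an $\ell$-subset of $V$ that is neither a bridge nor a state outside $D$.

Let $\Pi(D)$ be $P_0$ intersected with the exclusive cuts of all $D$-forbidden sets. The next result limits what one round can achieve.

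**Proposition 2.** *For every admissible relaxation and every set $D$ of states:*

*(1) if $X^\star\notin D^+$ and a pattern $(S,N)$ of length at most $\ell$ is certified over some $P\supseteq\Pi(D)$, then $S$ contains a $D^+$-forbidden set;*

*(2) $\Pi(D)$ is idle.*

*Proof.* For (1), suppose $S$ contains no $D^+$-forbidden set. Its symbol features then form a lift $Y$ of some $X\subseteq V$. In each case below we construct a vector $\mathbf y$ that satisfies the cuts of $\Pi(D)$ and has $g\le\ell+\rho^2/8$. Claim 3 and (W) then show that $(S,N)$ is not certified.

**Case 1: $X$ is a state.** Then $(S,N)=(Y,\emptyset)$ and $X\notin D^+$. Let $J$ be the set of doors of $X$ that lead to states outside $D$, so that $|J|\ge r(X)$. Let $\mathbf y$ equal $1$ on $Y$, equal $\rho/2$ on both ordinary features of each door in $J$, and vanish elsewhere. Then $\mathbf x=\mathbf e_X+\rho\mathbf e_J$, and Claim 1(3) gives the bound on $g$.

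The same-symbol cuts hold because $\mathbf x\le\mathbf 1$. Suppose $\mathbf y$ violates the exclusive cut of a lift $Y'$ of an $\ell$-set $X'$. Since $\ell\rho<1$, either $Y'=Y$, or $Y'$ consists of $\ell-1$ features of $Y$ and one feature of a door $b\in J$. Thus $X'=X$, or $X'=X-a+b$ for some $a\in X$.

If $a$ and $b$ share an alphabet, then $X-a+b$ is the neighbor reached through $b$, which lies outside $D$. Otherwise $X-a+b$ contains the move leading to $b$ and has no conflict, so it is a bridge. In no case is $Y'$ a $D$-forbidden set.

**Case 2: $S$ consists of $\ell$ switch features.** Since $X^\star\notin D^+$, we can use the vector $\mathbf y$ of Case 1 for the marked lift of $X^\star$. All its marked values are one.

**Case 3: neither of the above.** Then $|X|<\ell$ or $X$ is a bridge, and $S$ has fewer than $\ell$ switch features. Take $\mathbf y=\mathbf e_Y$. The set $Y$ contains no $D$-forbidden set, and Claim 1(2) bounds $g$.

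For (2), note that Case 3 does not use the hypothesis on $X^\star$. It covers every pattern of length one, so every coordinate takes both values $0$ and $1$ on $\Pi(D)$.

Case 3 also covers the empty pattern, where it gives a balanced point with $\mathbf x=\mathbf 0$. By Claim 2(2), this point has $G\le\varepsilon\rho^2/8$. Conversely, any $\mathbf z\in P_0$ with $G(\mathbf z)\le\varepsilon\rho^2/8$ has $f(\mathbf z)\le\rho^2/4$ by Claim 2(1). All its symbol coordinates are then below $1/2$, so it lies in $\Pi(D)$. Hence $\inf_{\Pi(D)}G=\inf_{P_0}G$. □

We can now state the simulation.

**Theorem 1.** *For instance (3) and every admissible relaxation:*

*(1) $P_t$ is idle for every $t<t^\star$;*

*(2) for every lift $Y$ of a state in $D_{t+1}\setminus D_t$, the pattern $(Y,\emptyset)$ is certified over $P_t$;*

*(3) if $t^\star<\infty$, then $P_{t^\star+\ell+1}=\{\mathbf z^*\}$;*

*(4) if cuts of length $\ell+1$ are allowed, then $\ell+3$ rounds give $\{\mathbf z^*\}$, whatever the value of $t^\star$.*

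*Proof.* **Part (1).** We show by induction that $P_t\supseteq\Pi(D_t)$ for $t<t^\star$. This is clear for $t=0$. If $t+1<t^\star$, Proposition 2(1) shows that every cut added to $P_t$ is implied by the exclusive cut of a $D_{t+1}$-forbidden set and the bounds on $\mathbf z$. Since $\Pi(D_{t+1})\subseteq\Pi(D_t)\subseteq P_t$, the inclusion persists. Now apply Proposition 2(2).

**Part (2).** We use induction on $t$. Let $Y$ lift $X\in D_{t+1}\setminus D_t$, and let $\mathbf z\in P_t(Y,\emptyset)$. Consider a door $b$ of $X$ that leads to a state in $D_t$. Each feature of $b$, together with $\ell-1$ features of $Y$, forms a lift of that state. The cut of this lift has already been added, so the feature is zero.

Thus $\mathbf x(\mathbf z)=\mathbf e_X+\mathbf u$, where $\mathbf u\ge\mathbf 0$ is nonzero on at most $\deg(X)-\vartheta(X)=r(X)-1$ doors. Claim 1(4) gives $f(\mathbf z)\ge\ell+\frac78\rho^2\ge B+\tau$, and (C) applies.

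**Part (3).** By Part (2), $\theta\le\ell-1$ on $P_{t^\star}$. We show that whenever $\theta\le\ell-1$ on $P_t$, we have $P_{t+\ell+1}=\{\mathbf z^*\}$.

For $i=1,\dots,\ell$, we claim that $P_{t+i}$ satisfies the exclusive cut of every set $U\not\subseteq U^*$ of $\ell+1-i$ switch features. Any point with $\mathbf z_U=\mathbf 1$ has $\|\mathbf z-\mathbf z^*\|^2\ge1$. By (C), it therefore suffices to show that $|h|\ge1$ on $P_{t+i-1}(U,\emptyset)$.

For $i=1$, we have $\sigma\ge\ell$ and $\theta\le\ell-1$, so $h\le-1$. For $i>1$, the cuts from the previous step force every switch feature outside $U$ to zero. Then $\sigma=|U|\le\ell-1$, so $h\ge1$. This proves the claim.

On $P_{t+\ell}$, all switch features outside $U^*$ vanish, so $h\ge1$ everywhere. By (C), every length-one pattern that disagrees with $\mathbf z^*$ is certified. A certified cut never removes $\mathbf z^*$, so $P_{t+\ell+1}=\{\mathbf z^*\}$.

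**Part (4).** Let $Y^\star$ be the marked lift of $X^\star$. If $i$ is a feature of a symbol outside $X^\star$, then $Y^\star+i$ is cut in the first round, by Claim 1(1) and (C). In the second round, fixing $Y^\star$ forces every door of $X^\star$ to zero. Claim 1(4) with $j=0$ and $r(X^\star)\ge1$ then certifies $(Y^\star,\emptyset)$. Hence $\theta\le\ell-1$ after two rounds, and the argument of Part (3) applies. □

## 3 Rounds & Supports

### 3.1 Number of Rounds

By Theorem 1, a rank lower bound only requires a small system with a large hitting time. We use nested paths with gates. Similar devices give large diameters in reconfiguration problems (Bousquet et al., 2023).

**Theorem 2.** *Let $\ell\ge2$, $k\ge3\ell+1$ and $d\ge14k$. Every instance of (1) has rank at most $(2ed/\ell)^\ell$. There is an instance with $\gamma=1$, $\mathbf 0\prec\mathbf Q\preceq\mathbf I$ and a unique optimal vector $\mathbf z^*$ such that, for every admissible relaxation:*

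*(1) $P_t$ is idle for all $t\le(d/(8\ell))^\ell$;*

*(2) the length-$\ell$ closure is $\{\mathbf z^*\}$;*

*(3) cuts of length at most $\ell+1$ reach $\{\mathbf z^*\}$ within $\ell+3$ rounds.*

*Proof.* There are at most $\sum_{j\le\ell}2^j\binom dj\le(2ed/\ell)^\ell$ patterns, and each round before stabilization certifies a new one. This proves the upper bound.

**The system.** Let $\mu\ge2$ and $M:=2\mu+2$. Each alphabet is a copy of $\{0,\dots,M\}$, and moves join consecutive values. We regard a state as a string of $\ell$ digits.

The values $2,4,\dots,2\mu$ are *gates*. For $i<\ell$, conflicts enforce the following rule: when digit $i$ is at gate $2j$, digit $i+1$ equals $0$ if $j$ is odd and $M$ if $j$ is even. In $V_1$, the value $0$ has threshold zero and all other values have threshold one. The target is $(M,1,\dots,1)$.

Consider a move $a\to b$ of digit $i$ from a state. The value $b$ can conflict with digit $i+1$ only if $b$ is a gate. It can conflict with digit $i-1$ only if that digit is at a gate. In the latter case $a\in\{0,M\}$, so $b$ is odd and is not a gate. Hence Definition 2(1) holds. The target has a neighbor, so Definition 2(2) holds as well.

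**The target is reached.** We show that the state graph is connected, by induction on the number of digits. Digit 1 can always leave a gate. While it is off the gates, the other digits move freely within their own connected state graph. That graph has states with digit 2 at either end, obtained by setting all later digits to 1. So digit 1 can also enter any adjacent gate, and the graph is connected.

It follows that $t^\star-1$ is the distance from the states with first digit $0$ to the target.

**The target is far.** Call a trip of a digit from one end to the other a *crossing*. During a crossing, digit $i$ first visits the $\mu$ gates in order. This forces $\mu-1$ crossings of digit $i+1$ in non-overlapping time intervals. Digit 1 must cross once, so digit $\ell$ crosses at least $(\mu-1)^{\ell-1}$ times. Therefore

$$t^\star-1\ge M(\mu-1)^{\ell-1}\ge(\mu-1)^\ell. \tag{4}$$

**Size.** Here $m=\ell(2\mu+3)$, so Section 2.2 requires $d\ge4\ell(\mu-1)+13\ell+k+1$. Choose the largest such $\mu$. Since $17\ell+1\le6k$, we get

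$$\mu-1\ge\frac{d-7k}{4\ell}\ge\frac d{8\ell}.$$

Theorem 1 now gives (1)–(3). □

For $\ell=2$, $k=10$ and $d=5000$, one of the settings tested by Tan and Wang, (4) gives more than 770,000 idle rounds. Cuts of length three solve the same instance in five rounds. For $k=3\ell+1$ and $d=14k$, the rank is $2^{\Omega(d)}$.

### 3.2 Number of Supports

The SCG rule is efficient when one support certifies many patterns. We show that this saving can disappear, even if supports are chosen adaptively and reused.

**Definition 3** (SCG procedure). *An SCG procedure starts from $P_0$ and adds cuts of length at most $\ell$, one at a time. It may add the cut of $(S,N)$ to its current polytope $P$ if*

$$\min_{\mathbf z\in P(S,N)}\ \max_{j\le T}\Lambda_{\bar{\mathbf z}^{(j)}}(\mathbf z)>v^*,$$

*where $\bar{\mathbf z}^{(1)},\dots,\bar{\mathbf z}^{(T)}$ are all the supports used during the run.*

This test accepts every cut accepted by (2). The tangent at a minimizer of $F_{\tt per}$ over $P(S,N)$ has the same minimum there as $F_{\tt per}$ itself. Thus one support per pattern is enough, and $(2ed/\ell)^\ell$ supports always suffice to reach either $P_1$ or the closure.

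**Theorem 3.** *Let $\ell\ge2$, $k\ge3\ell+1$, $d\ge14k$ and $G=F_{\tt per}$.*

*(1) On the instance of Theorem 2, every SCG procedure that reaches a non-idle polytope uses at least $(d/(8\ell))^\ell$ supports.*

*(2) On another instance, criterion (2) needs at least $(d/(4\ell))^\ell$ supports to accept all inclusion-minimal patterns of length at most $\ell$ that are certified over $P_0$.*

*Proof.* For a lift $Y$ of a state, let $\mathbf z^Y$ be a balanced extension of $\mathbf e_Y$ given by Claim 3. We first show:

$$\text{no tangent exceeds }v^*\text{ at both }\mathbf z^Y\text{ and }\mathbf z^{Y'}\text{ if }Y,Y'\text{ lift different states.} \tag{5}$$

The midpoint of these two points has $\mathbf 1^\top\mathbf z=k$, $h=0$ and $\|\mathbf x\|^2\le\ell-\frac12$. By Claims 1(1) and 2, its value under $F_{\tt per}$ is at most

$$\varepsilon\big((\ell-\tfrac12)(1+2\rho m)+2k\tau\big)<\varepsilon\ell<v^*.$$

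Tangents are affine and lie below $F_{\tt per}$, so (5) follows.

**Part (1).** We follow the procedure while maintaining a set $D$ of states, initially empty, with $P\supseteq\Pi(D)$ and $D\subseteq D_{|D|}$.

Suppose $|D|\le t^\star-2$, so that $X^\star\notin D^+$. The next added pattern is certified over $P$. By Proposition 2(1), either its cut is already valid for $\Pi(D)$, or it equals $(Y,\emptyset)$ for a lift $Y$ of a state in $D^+\setminus D$. In the second case we add that state to $D$, and both invariants persist. Just before this addition, $\mathbf z^Y\in\Pi(D)\subseteq P$, so some tangent used by the procedure exceeds $v^*$ at $\mathbf z^Y$.

By Proposition 2(2), the polytope stays idle until at least $t^\star-1$ states have joined $D$. By (5), these states require distinct supports. Now apply (4).

**Part (2).** Take a system with no moves, no conflicts, all thresholds zero and any target. Give each alphabet $\lfloor(d-3\ell-k-1)/(2\ell)\rfloor\ge d/(4\ell)$ symbols.

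All states lie in $D_1$, so all their lifts are certified over $P_0$ by Theorem 1(2). These patterns are minimal by Case 3 in the proof of Proposition 2. A support that proves (2) for $(Y,\emptyset)$ has a tangent exceeding $v^*$ at $\mathbf z^Y$. By (5), each state needs its own support. □

## 4 Running Time

Section 3 leaves open the possibility of describing the closure without generating it. To limit such descriptions, we make the threshold system perform a computation.

**Definition 4** (Register program). *A program on a register $\boldsymbol\omega\in\{0,1\}^b$ is a finite set of instructions. Each instruction is an AND or an OR of at most two instructions, or has the form $\mathtt{flip}(i,\alpha,c')$ for an instruction $c'$. The relation "$c$ holds at $\boldsymbol\omega$" is the least one satisfying these rules:*

- *an AND holds at $\boldsymbol\omega$ if all its children hold there;*
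- *an OR holds at $\boldsymbol\omega$ if one of its children holds there;*
- *$\mathtt{flip}(i,\alpha,c')$ holds at $\boldsymbol\omega$ if $\omega_i=\alpha$ and $c'$ holds after bit $i$ is flipped.*

*A distinguished instruction $c^\star$ is an OR with one child. The program* accepts *if $c^\star$ holds at $\mathbf 0$.*

The exponent $\ell$ in our bound depends on using only $s+1$ bits to simulate $2^s$ steps. We obtain this by arranging the simulation of Pippenger and Fischer (1979) so that time and tape position share one register.

**Claim 4.** *Fix a deterministic multitape Turing machine. For an input of length $n$ and an integer $s\ge1$, there is a program with $s+1$ register bits and $O((n+s)^2)$ instructions that accepts exactly when the machine accepts within $2^s$ steps. It can be constructed in time polynomial in $n+s$, with an exponent independent of the machine.*

**Claim 5.** *Let a program have $p$ instructions and $b$ register bits, and put $b':=\lceil b/\ell\rceil$. There is a threshold system with $\ell$ alphabets and $O((p+\ell)b'2^{b'})$ symbols for which $t^\star<\infty$ exactly when the program accepts. In time polynomial in $p+b+\ell$, one can generate the next symbol, list the moves of a symbol, compute a threshold, or test a conflict.*

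The proofs are in Appendices A.4 and A.5.

**Theorem 4.** *Given a rational instance of (1), its value $v^*$ and a length $\ell$, consider the problem of distinguishing two cases:*

- *the length-$\ell$ closure is a single point for every admissible relaxation;*
- *the length-$\ell$ closure is idle for every admissible relaxation.*

*(1) For fixed $\ell\ge3$ and $\delta>0$, no deterministic multitape Turing machine does so in time $O(d^{\ell-\delta})$. This holds even for $k=3\ell+1$ and coefficients with $O(\log d)$ bits.*

*(2) With $\ell$ in the input, the problem is EXPTIME-hard. Deciding whether the closure for $F_{\tt per}$ is a single point is EXPTIME-complete.*

*Proof.* Apply Claims 4 and 5, and form instance (3) with $k=3\ell+1$ and $d=2m+3\ell+k+1$. By Theorem 1, the first case occurs if the machine accepts within $2^s$ steps, and the second occurs otherwise. The coefficients of (3) have $O(\log d)$ bits. The value $v^*=F_{\tt per}(\mathbf z^*)$ is found by solving a $k\times k$ linear system.

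**Part (1).** We may assume $\delta<1$. By the time hierarchy theorem (Hennie and Stearns, 1966), for every integer $K\ge3$, some language is decidable by a multitape machine in time $O(n^K)$ but not in time $O(n^{K-1})$.

Apply the reduction to this machine with $s=K\log_2n+O(1)$. Then $d=O(n^{K/\ell+3})$. Each coefficient can be computed in time $O(n^c)$, where $c$ does not depend on $K$. An algorithm as in the statement would therefore decide the language in time

$$O\big(n^{2K/\ell+6+c}+n^{K-\delta K/\ell+3\ell}\big).$$

Since $\ell\ge3$, both exponents are below $K-1$ for large $K$. This is a contradiction.

**Part (2).** For a language in EXPTIME, take $s$ polynomial in $n$ and $\ell=s+1$. Then $b'=1$, so the reduction runs in polynomial time.

For membership, there are at most $3^d$ patterns and $3^d$ rounds. For $F_{\tt per}$, a pattern fails to be certified over $P_t$ exactly when the system

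$$\mathbf z\in P_t(S,N),\qquad\xi_i\ge0,\quad\beta_i^2\le\xi_iz_i\ \ \forall i,\qquad\mathcal L(\boldsymbol\beta)+\gamma\mathbf 1^\top\boldsymbol\xi\le v^*$$

is feasible. Feasibility of $q$ quadratic inequalities in $3d$ real variables is decidable in time $q^{O(d)}$ times a polynomial in the coefficient length (Renegar, 1992). Here $q\le3^d+O(d)$. Hence the closure is computable in exponential time, and linear programming decides whether it is a point. □

## 5 Conclusion & Future Directions

For $\ell\ge2$, $k\ge3\ell+1$ and $d\ge14k$, counting patterns gives the correct worst-case number of rounds and supports, up to a factor $2^{O(\ell)}$. Neither an exact incumbent nor the optimal perspective relaxation avoids the bound on rounds. When the length is part of the input, no characterization of the iterated closure can give a polynomial-time test of whether it identifies the optimum.

These are worst-case statements about exact tests, and they do not conflict with the speedups observed from one round of screening. Our instances have inverse-polynomial margins and are easy to solve by other means. Theorem 4 concerns the closure itself, so it does not exclude computing a stronger family of safe cuts more quickly.

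Three questions remain. The first is the worst-case rank when $\ell<k\le3\ell$. The second is whether the bounds persist for relaxations that convexify several variables jointly. The third is whether the rank becomes small under random perturbation of the data.

## A Proofs in Section 2 and Section 4

### A.1 Proof of Claim 1

*Proof.* Recall that $2\le\ell\le m$. The entries of $\mathbf A$ and $\mathbf R$ are bounded in absolute value by $1$ and $m$, so $\|\mathbf A\|\le m$ and $\|\mathbf R\|\le m^2$. Thus $\mathbf W:=\rho\mathbf A+\rho^2\mathbf R$ has $\|\mathbf W\|\le2\rho m$. This proves (1), and it proves (2) for $|X|<\ell$. For a bridge, $g(\mathbf e_X)\le\ell-2\rho+\rho^2m^3\le\ell$.

Now let $X$ be a state. Then $\mathbf e_X^\top\mathbf A\mathbf e_X=0$. The entry $(\mathbf A\mathbf e_X)_b$ equals $-1$ if $b$ is a door of $X$, and it is nonnegative otherwise. Moreover,

$$g(\mathbf e_X+\mathbf u)=\ell+\rho^2r(X)+2\mathbf u^\top\mathbf e_X+2\rho\,\mathbf u^\top\mathbf A\mathbf e_X+2\rho^2\mathbf u^\top\mathbf R\mathbf e_X+\mathbf u^\top(\mathbf I+\mathbf W)\mathbf u.$$

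For $\mathbf u=\rho\mathbf e_J$, the last four terms total at most $\rho^2(-|J|+2\rho m^3+2\rho m^2)$. This proves (3).

For (4), we may assume $j\le m$. The last four terms total at least

$$(1-2\rho m)\|\mathbf u\|^2-2\rho(\sqrt j+\rho m^{5/2})\|\mathbf u\|\ \ge\ -\rho^2\frac{(\sqrt j+\rho m^{5/2})^2}{1-2\rho m}.$$

The fraction is at most $(j+0.03)(1+4\rho m)\le j+\frac18$. □

### A.2 Proof of Claim 2

*Proof.* Put $\Gamma:=3(\ell+1)^4$, so that $\varepsilon=\tau/(k\Gamma^2)$. On the cube, $|h|\le(\ell+1)^2$, and the partial derivatives of $g(\mathbf x(\cdot))$ are at most $7$ in absolute value. Since $B\le\ell+1$,

$$|\partial_if|\le7+2(\ell+1)^4+2\tau\le\Gamma.$$

We also have $\|\mathbf x(\mathbf z)\|^2\le3\|\mathbf z\|^2$ and $\|\nabla h\|^2\le2(\ell+1)^3$. Hence $2\tau\mathbf I\preceq\nabla^2f\preceq\Gamma^2\mathbf I$, which gives the bounds on $\mathbf Q=\varepsilon\nabla^2f$.

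**Part (1).** The objective defining $F_{\tt per}(\mathbf z)$ equals

$$\varepsilon f(\boldsymbol\beta)+\sum_{i:z_i>0}\frac{(\beta_i-z_i)^2}{z_i}+k-\mathbf 1^\top\mathbf z.$$

Taking $\boldsymbol\beta=\mathbf z$ gives the upper bound. For the lower bound, replace $f$ by its tangent at $\mathbf z$ and minimize coordinatewise:

$$F_{\tt per}(\mathbf z)\ge\varepsilon f(\mathbf z)-\frac{\varepsilon^2}4\sum_iz_i\big(\partial_if(\mathbf z)\big)^2\ge\varepsilon\big(f(\mathbf z)-\tau/4\big).$$

**Part (2).** Take $\boldsymbol\beta=\mathbf z$. Suppose a class has $q\ge2$ fractional coordinates with common value $\zeta$. On these coordinates, give $\mathbf C$ the positive semidefinite block

$$\zeta(1-\zeta)\,\frac{q\mathbf I-\mathbf 1\mathbf 1^\top}{q-1}.$$

Set all other entries of $\mathbf C$ to zero. Then $\beta_i^2+C_{ii}=z_i$ for all $i$, so $(\boldsymbol\beta,\mathbf C)$ is feasible.

The rows of each block sum to zero, while $\mathbf x$ and $h$ depend on a class only through its sum. Therefore $\frac12\langle\mathbf Q,\mathbf C\rangle=\varepsilon\tau\operatorname{tr}\mathbf C$, and the objective equals $\varepsilon(f(\mathbf z)+\tau\operatorname{tr}\mathbf C)$. Finally, $h(\mathbf z)=0$ and

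$$\|\mathbf z-\mathbf z^*\|^2+\operatorname{tr}\mathbf C=2k-2\mathbf z^\top\mathbf z^*\le2k.$$

Since $2k\tau=\rho^2/8$, the bound follows.

**Part (3).** We have $f(\mathbf z^*)=B$. By Part (1), it suffices to show that $f(\mathbf z)\ge B+\tau$ for every binary $\mathbf z\ne\mathbf z^*$. This is clear if the integer $h(\mathbf z)$ is nonzero.

If $h(\mathbf z)=0$, then $\ell+1$ divides $1+\theta$. Hence $\theta=\ell$ and $\mathbf x\ge\mathbf e_{X^\star}$. Either $\mathbf x=\mathbf e_{X^\star}$, so that $g(\mathbf x)=\ell+\rho^2r(X^\star)$, or $\|\mathbf x\|^2\ge\ell+1$. In both cases $g(\mathbf x)\ge\ell+\rho^2\ge B+\tau$. □

### A.3 Proof of Claim 3

*Proof.* The equation $h=0$ requires

$$\sigma=\ell-1+\frac{1+\theta}{\ell+1}\in(\ell-1,\ell],$$

with $\sigma=\ell$ when $\theta=\ell$. By hypothesis, at most $\sigma$ switch features are fixed to one. At least $\ell\ge\sigma$ switch features are free. We can therefore reach the total $\sigma$ by giving the free ones a common value in $[0,1]$.

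The fillers must then have a total in $[k-2\ell-1,\ k-\ell+1]\subseteq[\ell,\ k+1-\ell]$. At most $\ell$ fillers are fixed, and at least $k+1-\ell$ are free. A common value on the free fillers again reaches the required total. Both classes have at least two free coordinates, so the resulting point is balanced. □

### A.4 Proof of Claim 4

*Proof.* We use two-way infinite tapes and let halting configurations repeat. Number the register bits $\omega_0,\dots,\omega_s$.

**Records.** At level $j\in\{0,\dots,s\}$, the register specifies

- a time block $[t,t+2^j]$, where $t=\sum_{i>j}\omega_i2^{i-1}$;
- a residue $\sum_{i\le j}\omega_i2^i$ modulo $2^{j+1}$.

On each tape, the *window* of the block is $(H-2^j,H+2^j]$, where $H$ is the head position at time $t$. The window contains exactly one cell of each residue. It contains every cell read or written during the block. For $j\ge1$, it also contains the windows of both halves of the block.

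Let $\mathtt{In}_j(\boldsymbol\omega)$ record the machine state and head positions at time $t$. It also records, for each tape, the symbol at time $t$ in the window cell with the specified residue. Let $\mathtt{Out}_j(\boldsymbol\omega)$ record the same data, for the same cells, at time $t+2^j$. Each record has $O(s)$ bits, and acceptance can be read from $\mathtt{Out}_s(\mathbf 0)$.

**Recurrences.** Write $\boldsymbol\omega^0$ and $\boldsymbol\omega^1$ for $\boldsymbol\omega$ with bit $j$ set to $0$ and $1$. Given $\boldsymbol\omega$:

1. $\mathtt{In}_s(\boldsymbol\omega)$ is determined by the input.
2. For $j=0$, $\mathtt{Out}_0(\boldsymbol\omega)$ is determined by $\mathtt{In}_0(\boldsymbol\omega^0)$ and $\mathtt{In}_0(\boldsymbol\omega^1)$, through one machine step.
3. For $j\ge1$, $\mathtt{In}_{j-1}(\boldsymbol\omega)$ is determined by $\mathtt{In}_j(\boldsymbol\omega^0)$, $\mathtt{In}_j(\boldsymbol\omega^1)$ and, if $\omega_j=1$, by $\mathtt{Out}_{j-1}(\boldsymbol\omega^0)$.
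4. For $j\ge1$, $\mathtt{Out}_j(\boldsymbol\omega)$ is determined by $\mathtt{In}_j(\boldsymbol\omega)$, $\mathtt{Out}_{j-1}(\boldsymbol\omega^0)$ and $\mathtt{Out}_{j-1}(\boldsymbol\omega^1)$.

In rules 3 and 4, the listed records contain the required state and head positions. From these we compute the address of the requested cell on each tape. We take its symbol from the latest completed half whose window contains it. If there is no such half, the cell is unchanged since the start of the block, and its symbol appears in a listed $\mathtt{In}_j$ record.

The dependencies are acyclic. To see this, order the records of a block recursively: its $\mathtt{In}$ records, the records of its first half, those of its second half, and then its $\mathtt{Out}$ records.

Rule 1 has a Boolean circuit of size $O((n+1)s)$. Each other rule uses a bounded number of additions, comparisons and selections on $O(s)$ bits, so it has a circuit of size $O(s)$. The total size over all levels is $O((n+s)^2)$.

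**The program.** For each wire and each value $\alpha\in\{0,1\}$, create an instruction meant to hold exactly when the wire carries $\alpha$. Gates translate by De Morgan's laws. An empty AND is $\mathtt{true}$, and an empty OR is $\mathtt{false}$. The test $\omega_i=\alpha$ is $\mathtt{flip}(i,\alpha,\mathtt{true})$.

To call an instruction $c'$ with bit $j$ set to $\alpha$, take the OR of

$$\mathtt{flip}(j,1-\alpha,c')\quad\text{and}\quad\mathtt{flip}\big(j,\alpha,\mathtt{flip}(j,1-\alpha,c')\big).$$

For rule 3, use a separate circuit for each value of $\omega_j$, guarded by the corresponding test.

The intended truth values satisfy the rules of Definition 4, so only correct statements hold. Induction along the order of records, and then along each circuit, shows that every correct statement about a record does hold. Finally, let the child of $c^\star$ assert that $\mathtt{Out}_s$ contains the accepting state. □

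### A.5 Proof of Claim 5

*Proof.* Pad the register to $\ell$ blocks of $b'$ bits.

**Control graph.** Create one node for each instruction. Its threshold is the number of children for an AND, and one otherwise.

For every occurrence of a child $c'$ in an instruction $c$, add nodes $\mathsf u,\mathsf u'$ with threshold one and a node $\mathsf v$ with threshold two. Join each of $\mathsf u,\mathsf u'$ to both $c'$ and $\mathsf v$. This is a standard one-way gadget for threshold processes (see, e.g., Chen, 2009). Complete the link as follows.

- If $c$ is an AND or an OR, join $\mathsf v$ to $c$.
- If $c=\mathtt{flip}(i,\alpha,c')$, add a node $\mathsf o$ with threshold one, joined to $\mathsf v$ and $c$. We say that $c$ *requires* $\omega_i=\alpha$, that $\mathsf v$ *requires* $\omega_i=1-\alpha$, and that $\mathsf o$ *opens* position $i$.

**Symbols.** A *word* for a block is a string in $\{0,1,*\}^{b'}$ with at most one star. It is *compatible* with a node if it meets that node's requirement within the block, if there is one, and has a star only at a position opened by the node.

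Let $V_1$ consist of the compatible pairs of a node and a word for block 1. Each pair has the threshold of its node. For $j\ge2$, let $V_j$ consist of the words for block $j$. Such a word conflicts with a symbol of $V_1$ when it is incompatible with that symbol's node. There are no other conflicts.

A move joins two symbols of one alphabet that differ by one exchange of a bit and a star or, in $V_1$, by one edge of the control graph. States are therefore pairs of a node and a compatible register content. The target is $(c^\star,\mathbf 0)$, which has threshold one and at least one neighbor. The size and time bounds are immediate.

We check Definition 2(1). A move in $V_j$ with $j\ge2$ can conflict only with the symbol in $V_1$. A change of the word in $V_1$ creates no conflict. Now consider a change of node. If the old node opens position $i$, then any star and the new node's requirement both concern position $i$, so only one block can conflict. Otherwise there is no star, and the new node has at most one requirement.

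**Correctness.** Let $D$ consist of the following states:

- $(c,\boldsymbol\omega)$, when the instruction $c$ holds at $\boldsymbol\omega$;
- $(\mathsf u,\boldsymbol\omega)$, $(\mathsf u',\boldsymbol\omega)$ and $(\mathsf v,\boldsymbol\omega)$, when they are states and the child $c'$ of their link holds at $\boldsymbol\omega$;
- $(\mathsf o,\boldsymbol\omega)$, when $c'$ holds after position $i$ of $\boldsymbol\omega$ is set to $1-\alpha$.

We claim that $D^+=D$. For an instruction state outside $D$, the neighbors in $D$ correspond to children that hold, and there are fewer of these than its threshold. A $\mathsf u$-, $\mathsf u'$- or $\mathsf o$-state outside $D$ has no neighbor in $D$. A $\mathsf v$-state outside $D$ has at most one. Hence $D_t\subseteq D$ for all $t$, and $t^\star<\infty$ implies that the program accepts.

Conversely, once $(c',\boldsymbol\omega)$ is reached, so are $(\mathsf u,\boldsymbol\omega)$ and $(\mathsf u',\boldsymbol\omega)$. Then $(\mathsf v,\boldsymbol\omega)$ is reached if it is a state. For an AND or an OR, this gives $(c,\boldsymbol\omega)$ one reached neighbor. For a flip, the process continues through the three $\mathsf o$-states with $1-\alpha$, $*$ and $\alpha$ at position $i$, and then reaches $c$. By induction on derivations, $(c,\boldsymbol\omega)$ is reached whenever $c$ holds at $\boldsymbol\omega$. In particular, acceptance implies $t^\star<\infty$. □
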